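# The separation principle for robust mean-variance portfolios: a short proof by quadratic targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the separation principle of Pham, Wei and Zhou for continuous-time mean-variance portfolio selection. The principle says that, when drift and correlation range over convex, time varying ambiguity sets, the robust investor should trade as in the model with the smallest risk premium. We obtain both saddle-point inequalities, and the admissibility of the optimal strategy, from one application of Itô's formula to the squared distance between wealth and a constant target. As in the original proof, the minimal risk premium must be attained by a measurable selection, and an integrability condition in time is needed. Our condition is weaker than the boundedness used in that proof, and we show that it is necessary for the conclusion.

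## 1 Introduction

Mean-variance portfolios are sensitive to expected returns and correlations, and neither can be estimated precisely. A robust investor therefore specifies a set of plausible parameters and judges each strategy by its worst performance. In continuous time, drift ambiguity was studied by Jin and Zhou [7], and covariance ambiguity by Ismail and Pham [6], who used McKean–Vlasov dynamic programming. Pham, Wei and Zhou [12] treated drift and correlation together. Their main theorem is a *separation principle*: one minimizes the squared risk premium at each date, and then solves the classical problem in the resulting Black–Scholes model.

To our knowledge, the proof in [12] is the only one available. It handles the variance through a value function that depends on the wealth and on its mean. Under drift ambiguity, the expectation of this function along the optimal wealth need not be monotone in time. The authors therefore introduce a weak optimality principle, and establish the two saddle-point inequalities by two different computations.

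Our purpose is to show that this difficulty disappears if wealth is centered at a constant $c$ rather than at its mean. After multiplication by a deterministic factor, the process $(c-X_t)^2$ is a submartingale in the candidate worst-case model, for every strategy and every $c$. For the candidate strategy and one particular $c$, it is a supermartingale in every model. Maximizing a parabola in $c$ then gives the theorem. Table 1 compares the two proofs.

**Table 1.** Ingredients of the two proofs.

| Task | Proof in [12] | This paper |
|---|---|---|
| Static inequality | Gradient of the risk premium in drift and correlation | Convex combination, no derivatives |
| Variance term | Weak optimality principle | Maximum over a real number |
| Upper bound | Mean-field ansatz, dynamics of mean and variance, three ODEs | The drift in (3.6) is a square |
| Lower bound | Factorization by an exponential martingale, Novikov's criterion | The same drift is nonpositive |
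| Admissibility | Moment estimates for linear SDEs | By-product of the lower bound |

The ingredients have earlier sources.

- The reduction of a mean-variance problem to quadratic targets is due to Li and Ng [10] and Zhou and Li [15]. We use it in the variational form found in Černý [2, Section 2.1].
- Fixed-target games under ambiguity appear in Mou, Zhang and Zhou [11], who apply Itô's formula to the squared distance to the target in an exploratory model with uncertain drift. They also appear in Au [1], with an entropy penalty.
- Lemma 3.1 below is the inequality of [12, Lemma 3.2], and is a form of the static saddle point for the Sharpe ratio studied by Kim and Boyd [9]. We reprove it by a perturbation argument familiar from minimax theory, see [3, Chapter VI].
- The second moment bound (3.9) also occurs within the lower bound of [12], where it comes from Novikov's criterion.

The contributions of this paper are twofold.

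(1) We combine these ingredients into a self-contained proof of the separation principle, for random and mutually singular scenarios. It uses only elementary stochastic calculus and the ordinary martingale optimality argument [4, 5]. The solution of the problem without ambiguity is not assumed.

(2) For a measurable minimizer of the risk premium, we identify the exact integrability condition under which the principle holds. The statement in [12] displays no such condition, but its proof takes the coefficients of the optimal wealth equation to be bounded. We use a weaker condition, prove that the conclusion implies it, and show by an example that it is not automatic for time varying sets.

Section 2 recalls the model. Section 3 states and proves the theorem. The Appendix treats two points left implicit in [12]: the need for an integrability condition, and the choice of one version of the optimal strategy for all scenarios.

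## 2 Problem formulation

### 2.1 Model uncertainty setting

We work in the model of [12]. There is a riskless asset with price one, and $d$ risky assets are traded on $[0,T]$. Their cumulative returns form the canonical process $B$ on the space of continuous $\mathbb R^d$-valued paths starting at $0$. Its raw filtration is $\mathbb F$.

The marginal volatilities $\sigma_1,\dots,\sigma_d>0$ are known. Let $\mathbb C^d_{>+}$ be the set of off-diagonal entries $\rho=(\rho_{ij})$ of positive definite correlation matrices. With $\rho_{ii}=1$, put
$$
\Sigma(\rho)=(\sigma_i\sigma_j\rho_{ij})_{i,j},\qquad \sigma(\rho)=\Sigma(\rho)^{1/2}.
$$
The map $\rho\mapsto\Sigma(\rho)$ is affine and bounded. The squared risk premium of $\theta=(b,\rho)\in\mathbb R^d\times\mathbb C^d_{>+}$ is
$$
R(\theta)=b^\top\Sigma(\rho)^{-1}b .
$$
Ambiguity is described by a family $\boldsymbol\Theta=\{\Theta(t):t\in[0,T]\}$ with the following property.

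**(HΘ)** Each $\Theta(t)$ is a nonempty bounded convex subset of $\mathbb R^d\times\mathbb C^d_{>+}$, and $\{t:\Theta(t)\cap U\ne\emptyset\}$ is a Borel set for every open set $U$.

A *scenario* is an $\mathbb F$-progressively measurable process $\theta_\cdot=(b_t,\rho_t)_t$ with $\theta_t\in\Theta(t)$, together with a law $\mathbb P^{\theta_\cdot}$ under which
$$
dB_t=b_t\,dt+\sigma(\rho_t)\,dW^\theta_t
$$
for a Brownian motion $W^\theta$. The set of scenarios is $\mathcal V_{\boldsymbol\Theta}$, and "quasi surely" (q.s.) means almost surely in each scenario.

In [12], such a law is attached to every progressively measurable selection of $\boldsymbol\Theta$. We require this only for deterministic Borel selections, for which it amounts to integrability of the drift in time. Existence and uniqueness of the law for random selections play no role below.

### 2.2 Robust mean-variance problem

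A strategy is an $\mathbb R^d$-valued $\mathbb F$-progressively measurable process $\alpha$ of amounts held in the risky assets. It is admissible, written $\alpha\in\mathcal A$, if
$$
\sup_{\theta_\cdot\in\mathcal V_{\boldsymbol\Theta}}\mathbb E_{\theta_\cdot}\Big[\int_0^T\big(|\alpha_t^\top b_t|+\alpha_t^\top\Sigma(\rho_t)\alpha_t\big)\,dt\Big]<\infty. \tag{2.1}
$$
Its wealth is $X^\alpha_t=x_0+\int_0^t\alpha_s^\top dB_s$, where $x_0\in\mathbb R$ is given. For a risk aversion $\lambda>0$, set
$$
J(\alpha,\theta_\cdot)=\mathbb E_{\theta_\cdot}[X_T^\alpha]-\lambda\operatorname{Var}_{\theta_\cdot}(X_T^\alpha)\in[-\infty,\infty).
$$
The robust problem is
$$
V_0=\sup_{\alpha\in\mathcal A}\ \inf_{\theta_\cdot\in\mathcal V_{\boldsymbol\Theta}}J(\alpha,\theta_\cdot). \tag{2.2}
$$

## 3 Separation principle and robust solution

Suppose, as in [12], that the risk premium is minimized by a deterministic scenario. This is a Borel function $\boldsymbol\theta^*=(b^*(t),\rho^*(t))_t$ such that
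$$
\theta^*(t)\in\operatorname*{arg\,min}_{\theta\in\Theta(t)}R(\theta),\qquad 0\le t\le T. \tag{3.1}
$$
We write
$$
\kappa(t)=\Sigma(\rho^*(t))^{-1}b^*(t),\qquad r(t)=R(\theta^*(t)),\qquad K_t=\exp\Big(\int_0^t r(s)\,ds\Big).
$$
The integrability condition is the following.

**(HI)** There is $g\in L^1([0,T])$ such that $\kappa(t)^\top b\le g(t)$ for all $t$ and all $(b,\rho)\in\Theta(t)$.

**Theorem 3.1 (Separation principle).** *Assume (HΘ), and let $\boldsymbol\theta^*$ be a Borel function satisfying (3.1) and (HI). Then problem (2.2) has an optimal strategy $\alpha^*\in\mathcal A$, given in terms of its wealth $X^*$ by*
$$
\alpha_t^*=(c^*-X_t^*)\,\kappa(t),\qquad c^*:=x_0+\frac{K_T}{2\lambda}, \tag{3.2}
$$
*and $c^*-X^*_t>0$ for all $t\in[0,T]$, q.s. The value is*
$$
V_0=x_0+\frac{K_T-1}{4\lambda},
$$
*and $(\alpha^*,\boldsymbol\theta^*)$ is a saddle point:*
$$
J(\alpha,\boldsymbol\theta^*)\le V_0\le J(\alpha^*,\theta_\cdot)\qquad\text{for all }\alpha\in\mathcal A,\ \theta_\cdot\in\mathcal V_{\boldsymbol\Theta}. \tag{3.3}
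$$

**Interpretation.** The investor fixes a target $c^*$ at time $0$. She then holds the portfolio $\kappa(t)$ in proportion to her shortfall $c^*-X_t^*$, which is denoted by $\Lambda^*(X_t^*)$ in [12]. In every scenario, the mean square of this shortfall decays at least as fast as $1/K_t$. Under $\boldsymbol\theta^*$, no strategy can approach any constant target faster.

**Remark 3.1 (No generality is lost).** Condition (HI) is automatic when $\Theta(t)$ and $\theta^*(t)$ do not depend on $t$, as in the first version of [12]. It is also automatic when all the sets $\Theta(t)$ lie in one compact subset of $\mathbb R^d\times\mathbb C^d_{>+}$. For general time varying sets, the proof in [12] takes the coefficients of the equation for $X^*$ to be bounded, which gives (HI) with a constant $g$. Proposition A.1 shows that (HI) follows from the conclusion of the theorem. So Theorem 3.1 covers every case in which that conclusion is true. ◊

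We need one static inequality. It is the only place in the proof where convexity and minimality are used.

**Lemma 3.1.** *Under (HΘ) and (3.1), for all $t$ and all $(b,\rho)\in\Theta(t)$,*
$$
r(t)+\kappa(t)^\top\Sigma(\rho)\kappa(t)\le 2\,\kappa(t)^\top b. \tag{3.4}
$$

**Proof.** We drop $t$ from the notation. The function $h(a,\theta)=2a^\top b-a^\top\Sigma(\rho)a$ is affine in $\theta=(b,\rho)$. Its maximum over $a\in\mathbb R^d$ is $R(\theta)$, attained at $a=\Sigma(\rho)^{-1}b$. For $0<\varepsilon<1$, let
$$
\theta_\varepsilon=(b_\varepsilon,\rho_\varepsilon)=(1-\varepsilon)\theta^*+\varepsilon\theta\in\Theta,\qquad \kappa_\varepsilon=\Sigma(\rho_\varepsilon)^{-1}b_\varepsilon .
$$
Then
$$
r\le R(\theta_\varepsilon)=(1-\varepsilon)\,h(\kappa_\varepsilon,\theta^*)+\varepsilon\,h(\kappa_\varepsilon,\theta)\le(1-\varepsilon)\,r+\varepsilon\,h(\kappa_\varepsilon,\theta).
$$
Hence $r\le h(\kappa_\varepsilon,\theta)$. Letting $\varepsilon\to0$ gives $r\le h(\kappa,\theta)$, which is (3.4). □

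Together with (HI), the lemma gives, on $\Theta(t)$,
$$
0\le\kappa(t)^\top b\le g(t),\qquad r(t)+\kappa(t)^\top\Sigma(\rho)\kappa(t)\le 2g(t). \tag{3.5}
$$
In particular $K_T<\infty$, and $L_t:=\int_0^t\kappa(s)^\top dB_s$ is well defined in every scenario.

**Proof of Theorem 3.1.** Consider a scenario, a $B$-integrable strategy $\alpha$ and a target $c\in\mathbb R$, and put $Y=c-X^\alpha$. By Itô's formula,
$$
\begin{aligned}
d(K_tY_t^2)&=K_tD_t\,dt-2K_tY_t\,\alpha_t^\top\sigma(\rho_t)\,dW_t^\theta,\\
D_t&:=r(t)Y_t^2-2Y_t\,\alpha_t^\top b_t+\alpha_t^\top\Sigma(\rho_t)\alpha_t .
\end{aligned} \tag{3.6}
$$

• *Step 1. Any strategy, in the scenario $\boldsymbol\theta^*$.* Let $\alpha\in\mathcal A$. Since $b^*=\Sigma(\rho^*)\kappa$ and $r=\kappa^\top\Sigma(\rho^*)\kappa$, we have
$$
D_t=\big\|\sigma(\rho^*(t))\big(\alpha_t-Y_t\kappa(t)\big)\big\|_2^2\ge0 .
$$
Thus $KY^2$ is a local submartingale. By Cauchy–Schwarz,
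$$
\Big(\int_0^T|\alpha^\top b^*|\,dt\Big)^2\le\int_0^T r\,dt\cdot\int_0^T\alpha^\top\Sigma(\rho^*)\alpha\,dt .
$$
With (2.1) and Doob's inequality, this shows that $\sup_tY_t^2$ is integrable. Hence $KY^2$ is a submartingale, and
$$
\mathbb E_{\boldsymbol\theta^*}\big[(c-X_T^\alpha)^2\big]\ge\frac{(c-x_0)^2}{K_T}\qquad\text{for every }c\in\mathbb R. \tag{3.7}
$$

• *Step 2. The strategy $\alpha^*$, in any scenario.* The feedback rule (3.2) says that $Y^*=c^*-X^*$ solves $dY^*=-Y^*dL$ with $Y_0^*=K_T/(2\lambda)$. The unique solution is
$$
Y_t^*=\frac{K_T}{2\lambda}\exp\Big(-L_t-\frac12\langle L\rangle_t\Big)>0. \tag{3.8}
$$
This defines $\alpha^*=Y^*\kappa$. (The routine choice of a version common to all scenarios is given in Appendix B.) For this strategy and $c=c^*$, Lemma 3.1 gives
$$
D_t=(Y_t^*)^2\big(r(t)-2\kappa(t)^\top b_t+\kappa(t)^\top\Sigma(\rho_t)\kappa(t)\big)\le0 .
$$
Thus $K(Y^*)^2$ is a nonnegative local supermartingale. By Fatou's lemma,
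$$
\mathbb E_{\theta_\cdot}\big[(c^*-X_t^*)^2\big]\le\frac{(c^*-x_0)^2}{K_t}\qquad\text{for all }t\in[0,T],\ \theta_\cdot\in\mathcal V_{\boldsymbol\Theta}. \tag{3.9}
$$
Since $K_t\ge1$, (3.5) and (3.9) bound the expectation in (2.1) by $\big(Y_0^*+2(Y_0^*)^2\big)\int_0^Tg\,dt$. So $\alpha^*\in\mathcal A$.

• *Step 3. Optimizing the target.* For square integrable $\xi$, the identity $\mathbb E[(c-\xi)^2]=\operatorname{Var}(\xi)+(c-\mathbb E[\xi])^2$ gives
$$
\mathbb E[\xi]-\lambda\operatorname{Var}(\xi)=\max_{c\in\mathbb R}\Big\{c-\frac1{4\lambda}-\lambda\,\mathbb E\big[(c-\xi)^2\big]\Big\}. \tag{3.10}
$$
The parabola $\varphi(c)=c-\frac1{4\lambda}-\lambda(c-x_0)^2/K_T$ is maximal at $c^*$, with $\varphi(c^*)=x_0+(K_T-1)/(4\lambda)$. Inserting first (3.7) and then (3.9) into (3.10), we obtain
$$
J(\alpha,\boldsymbol\theta^*)\ \le\ \max_{c\in\mathbb R}\varphi(c)\ =\ \varphi(c^*)\ \le\ J(\alpha^*,\theta_\cdot)
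$$
for all $\alpha\in\mathcal A$ and $\theta_\cdot\in\mathcal V_{\boldsymbol\Theta}$. The left inequality gives $V_0\le\varphi(c^*)$, and the right one shows that $\alpha^*$ attains this bound. This proves (3.3) and the theorem. □

**Remark 3.2 (Why no minimax theorem is needed).** The maximizer in (3.10) is $\mathbb E[\xi]+1/(2\lambda)$, which depends on the scenario when the drift is uncertain. One might therefore expect to have to exchange $\max_c$ and $\inf_{\theta_\cdot}$. This is avoided because the same scenario $\boldsymbol\theta^*$ serves for every target in (3.7), while the lower bound needs only the single target $c^*$. ◊

**Conclusion.** The separation principle follows from the sign of the drift $D$ in (3.6). This drift is a square when the scenario is $\boldsymbol\theta^*$, and it is nonpositive when the strategy is $\alpha^*$ and the target is $c^*$. The variance enters only at the terminal date, through (3.10).

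## Appendix

### A. The integrability condition

This section justifies Remark 3.1. It is not used in the proof of Theorem 3.1.

**Proposition A.1.** *Assume (HΘ), and let $\boldsymbol\theta^*$ be a Borel function satisfying (3.1). Suppose that some $c\in\mathbb R$ and $\alpha\in\mathcal A$ satisfy*
$$
\alpha_t=(c-X_t^\alpha)\kappa(t),\qquad c-X_t^\alpha>0,\qquad 0\le t\le T,\quad\text{q.s.}
$$
*Then (HI) holds.*

**Proof.** Let $(b(t),\rho(t))_t$ be a deterministic Borel selection of $\boldsymbol\Theta$. In this scenario, $Y=c-X^\alpha$ is almost surely continuous and positive on $[0,T]$. Hence (2.1) gives
$$
\int_0^T|\kappa(t)^\top b(t)|\,dt\le\frac1{\min_tY_t}\int_0^T|\alpha_t^\top b(t)|\,dt<\infty .
$$
Put $g(t)=\sup\{\kappa(t)^\top b:(b,\rho)\in\Theta(t)\}$. It is finite by (HΘ) and nonnegative by Lemma 3.1. It suffices to show that $g$ is Borel and that $g\le1+2\kappa^\top b$ for some Borel selection. Some care is needed because $\Theta(t)$ may not be closed.

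The Euclidean closure $\overline\Theta(t)$ is compact and convex. It meets the same open sets as $\Theta(t)$, so it is measurable in $t$. By Castaing's theorem [14, Theorem 14.5], a measurable map with nonempty closed values in a Euclidean space has a sequence of measurable selections that is dense in each value. Let $\theta_n=(b_n,\rho_n)$, $n\ge1$, be such a sequence for $\overline\Theta$. Then $g=\sup_n\kappa^\top b_n$ is Borel.

Set $\theta_0=(b_0,\rho_0)=\sum_{n\ge1}2^{-n}\theta_n$. A linear form that is maximal on $\overline\Theta(t)$ at $\theta_0(t)$ is maximal at every $\theta_n(t)$, and hence constant on $\overline\Theta(t)$. By the supporting hyperplane theorem, $\theta_0(t)$ lies in the relative interior of $\overline\Theta(t)$.

Let $n(t)$ be the first $n\geq 1$ with $\kappa(t)^\top b_n(t)>g(t)-1$, and let $(b(t),\rho(t))$ be the midpoint of $\theta_0(t)$ and $\theta_{n(t)}(t)$. This midpoint is Borel in $t$. It lies in the relative interior of $\overline\Theta(t)$, which is contained in $\Theta(t)$ [13, Theorems 6.1 and 6.3]. Since $\kappa^\top b_0\ge0$ by Lemma 3.1, we get $2\kappa^\top b\ge g-1$. □

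**Remark A.1 (The condition is not automatic).** Take $d=2$, $T=\sigma_1=\sigma_2=1$ and $e=(1,-1)^\top$. Let
$$
\Theta(t)=\{(ue,\,1-t^2):t\le u\le1\}\quad\text{for }0<t\le1,\qquad\Theta(0)=\Theta(1).
$$
These sets satisfy (HΘ), and they are compact and uniformly bounded. For $t>0$ we have $\Sigma(1-t^2)e=t^2e$, so $R=2u^2/t^2$ is minimal at $u=t$. This gives $r(t)=2$ and $\kappa(t)=e/t$. The drift $b=e$ is allowed at all times, and $\kappa(t)^\top e=2/t$ is not integrable. By Proposition A.1, the conclusion of Theorem 3.1 fails for this family. The time varying statement in [12] must therefore be read with an integrability assumption. ◊

### B. A common version of the optimal strategy

We check that, under the assumptions of Theorem 3.1, formula (3.8) defines a single $\mathbb F$-progressively measurable process. The construction is standard, in the spirit of Karandikar [8].

Say that a process defined in each scenario has a *common version* if one $\mathbb F$-progressively measurable process is indistinguishable from it in every scenario. This property passes to limits of sequences that converge for all $t$, q.s.: take the upper limit of the common versions, and replace infinite values by $0$.

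The quadratic variation $\langle B\rangle$ has a common version, because it is the q.s. uniform limit of the usual sums along dyadic partitions. Indeed, $\Sigma$ is bounded, so the error from the martingale part has a supremum with second moment $O(2^{-n})$ at level $n$. The terms involving the drift vanish pathwise.

For a deterministic $\mathbb R^d$-valued function $f$, write
$$
I(f)=\int_0^\cdot f^\top dB,\qquad Q(f)=\int_0^\cdot f^\top d\langle B\rangle\,f .
$$
Both have common versions when $f$ is a step function. Now suppose that, in every scenario,
$$
\int_0^T|(f_n-f)^\top b_t|\,dt\to0\ \text{ a.s.},\qquad\sum_n\mathbb E_{\theta_\cdot}\big[Q_T(f_n-f)\big]<\infty. \tag{B.1}
$$
Then $I(f_n)\to I(f)$ uniformly q.s., by Doob's inequality. Also $Q(f_n)\to Q(f)$ uniformly q.s., by the triangle inequality for $Q^{1/2}$. We apply this twice.

1. For bounded Borel $f$, choose uniformly bounded step functions $f_n$ with $\sum_n\|f_n-f\|_{L^2}^2<\infty$. Then $f_n\to f$ almost everywhere, and (B.1) follows from dominated convergence and the boundedness of $\Sigma$.
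2. For $f=\kappa$, take $f_n=\kappa\,1_{\{\|\kappa\|_2\le m_n\}}$, with $m_n$ so large that $\int_0^Tg\,1_{\{\|\kappa\|_2>m_n\}}\,dt\le2^{-n}$. Then (B.1) follows from (3.5).

Hence $L=I(\kappa)$ and $\langle L\rangle=Q(\kappa)$ have common versions, and so do $Y^*$ and $\alpha^*$. □
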